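# A short proof of the solution stability of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the parametric variational condition

$$0\in f(\mu,x)+N_{K(\lambda)}(x),\qquad x\in R^n,$$

with $f$ continuous and with parameters in arbitrary topological spaces. Kien and Wong proved that, near an isolated solution, the solution map has nonempty values and is lower semicontinuous at the reference parameter, provided that the resolvent of the normal cone has a continuous single-valued localization and the natural map has nonzero degree. We deduce their theorem, under the same hypotheses, directly from the definition of the degree. The proof extends the perturbation from a small ball to the set on which the degree is given, and it does not invoke the excision, homotopy or existence theorems.

**Keywords** Parametric variational conditions · Natural map · Brouwer degree · Metric projection · Lower semicontinuity.

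## 1 Introduction

An isolated solution of a variational inequality can disappear under an arbitrarily small change of the data. A nonzero topological degree prevents this, and the present note is concerned with how little of degree theory is needed to see why.

Let $M$ and $\Lambda$ be topological spaces. Given $f:M\times R^n\to R^n$ and $K:\Lambda\to 2^{R^n}$, we write $S(\mu,\lambda)$ for the set of all $x$ such that

$$0\in f(\mu,x)+N_{K(\lambda)}(x). \tag{1}$$

Here $N_{K(\lambda)}(x)$ is the normal cone to $K(\lambda)$ at $x$, taken to be empty when $x\notin K(\lambda)$. A solution $x_0\in S(\mu_0,\lambda_0)$ is fixed throughout. The question is whether (1) has solutions close to $x_0$ whenever $(\mu,\lambda)$ is close to $(\mu_0,\lambda_0)$.

For convex sets and strongly monotone operators, Dafermos [1] and Yen [12] obtained continuity properties of the solution by means of the metric projection.

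Degree theory makes it possible to dispense with monotonicity and with uniqueness for the perturbed problem. This approach was developed by Pang [10] and by Gowda and Pang [6], among others, and is presented by Facchinei and Pang in [3, Chapter 5].

Robinson [11] treated nonconvex sets through a localized normal map. Kien and Wong [7, Theorem 2.1] then placed the degree condition on the natural map and removed the assumption that $K$ is continuous. Theirs is the theorem we reprove. A degree theory for generalized variational inequalities appeared later in [8].

We recall how the degree is defined. Let $D\subset R^n$ be bounded and open, with closure $\overline D$ and boundary $\partial D$. The norm is Euclidean, and $\Pi_C$ denotes the metric projection onto a nonempty closed convex set $C$.

**Definition 1.1** Let $\phi:\overline D\to R^n$ be continuous, with $0\notin\phi(\partial D)$. Take any $\psi\in C^1(D)\cap C(\overline D)$ whose Jacobian is nonsingular at each of its zeros and which satisfies

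$$\|\psi(x)-\phi(x)\|<\operatorname{dist}(0,\phi(\partial D))\qquad\text{for all }x\in\overline D.$$

Then

$$\deg(\phi,D,0):=\sum_{x\in\psi^{-1}(0)}\operatorname{sgn}\det\psi'(x). \tag{2}$$

This is the definition used in [7, Definition 1.1(a), (c)]. The existence of $\psi$ and the independence of (2) from its choice belong to the construction of the degree (see [2,9]). They are presupposed by any hypothesis on the degree.

The following standard properties (see [2,3,9]) are listed only in order to describe the earlier proofs.

**Theorem 1.1** *Let $\phi$ be as in Definition 1.1.*

(*a*) (*Excision*) *If an open set $D'\subset D$ contains all zeros of $\phi$, then $\deg(\phi,D',0)=\deg(\phi,D,0)$.*

(*b*) (*Homotopy invariance*) *The degree is constant along a continuous homotopy without zeros on $\partial D$. In particular* (*nearness*), *it is unchanged by sufficiently small uniform perturbations of $\phi$.*

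(*c*) (*Existence*) *A map of nonzero degree has a zero in $D$.*

A multifunction $T$ is *lower semicontinuous* at $p_0$ if every open set that meets $T(p_0)$ also meets $T(p)$ for all $p$ in some neighborhood of $p_0$.

The proof in [7] uses excision to pass to a smaller domain, covers the new boundary by finitely many neighborhoods, constructs a homotopy and applies the existence property. These four steps are carried out once for solvability and again for lower semicontinuity. The shortest earlier argument known to us is the standard one built from the tools in [3, Section 2.1]. It makes a single pass: one excises to an arbitrarily small ball, notes that the perturbation is uniformly small there, and applies nearness and existence. It still rests on all three parts of Theorem 1.1.

We show that none of them has to be invoked. We keep the original domain and extend the perturbation to it from the small ball, by composing with the projection onto the ball. If the perturbed problem had no solution in the ball, the given degree could then be computed as an empty sum in (2).

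The ingredients are classical. Altering a map on a fixed domain, instead of shrinking the domain, is familiar from the theory of zero-epi maps [5]. The remark that a perturbation of size less than $m$ creates no zeros where $\|\phi\|\ge m$ is basic in the study of robust zero sets [4]. Extension by a retraction is standard, and the empty sum is the usual reason for the existence property. Our contribution is to combine them into one short proof of the theorem of Kien and Wong. We also derive the two variants of that theorem given in [7], and we close with an example.

## 2 Main results

We write $p=(\mu,\lambda)$ and $p_0=(\mu_0,\lambda_0)$. Condition (1) can be rearranged as

$$x\in (I+N_{K(\lambda)})^{-1}(x-f(\mu,x)). \tag{3}$$

As in [7], the symbol $\pi(\lambda,\cdot)$ stands for the resolvent $(I+N_{K(\lambda)})^{-1}$ or for its localization, and the *natural map* is

$$F_p(x)=x-\pi(\lambda,x-f(\mu,x)).$$

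We abbreviate $F_{p_0}$ to $F_0$. When $K(\lambda)$ is nonempty, closed and convex, the resolvent is $\Pi_{K(\lambda)}$.

**Theorem 2.1** ([7], Theorem 2.1) *Let $M_0$, $\Lambda_0$, $X_0$ be neighborhoods of $\mu_0$, $\lambda_0$, $x_0$, with $f$ continuous on $M_0\times X_0$. Suppose that:*

(*i*) *for some open neighborhood $Z_0$ of $x_0-f(\mu_0,x_0)$ and some continuous function $\pi:\Lambda_0\times Z_0\to X_0$,*

$$(I+N_{K(\lambda)})^{-1}(z)\cap X_0=\{\pi(\lambda,z)\}\qquad\text{for all }(\lambda,z)\in\Lambda_0\times Z_0;$$

(*ii*) *for some bounded open neighborhood $X_1\subset X_0$ of $x_0$, the only zero of $F_0$ in $\overline X_1$ is $x_0$, and $\deg(F_0,X_1,0)\ne0$.*

*Then $x_0$ has a bounded open neighborhood $\Omega\subset X_1$ for which $\hat S(p):=S(p)\cap\Omega$ has the following properties:*

(*a*) *$\hat S(p_0)=\{x_0\}$, and $\hat S(p)\neq\emptyset$ for all $p$ in some neighborhood $M_1\times\Lambda_1$ of $p_0$;*

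(*b*) *$\hat S$ is lower semicontinuous at $p_0$.*

For the degree in (*ii*) to be defined, $F_0$ must be a continuous function on $\overline X_1$. We assume nothing of this kind about $F_p$ for $p\ne p_0$, and we do not require that $x-f(\mu_0,x)\in Z_0$ on all of $\overline X_1$. Thus the degree is known on a large set, while the perturbed maps are under control only near $x_0$. The earlier proofs bridge this gap by excision. We bridge it by formula (5) below.

*Proof of Theorem 2.1* Since $f$ is continuous and $Z_0$ is open, there are a neighborhood $P\subset M_0\times\Lambda_0$ of $p_0$ and an open ball $\Omega\subset X_1$ about $x_0$ such that $x-f(\mu,x)\in Z_0$ on $P\times\Omega$. By (*i*) and (3), the map $(p,x)\mapsto F_p(x)$ is continuous on $P\times\Omega$, and $\hat S(p)$ is the set of zeros of $F_p$ in $\Omega$ for each $p\in P$. In particular, $\hat S(p_0)=\{x_0\}$. Both (*a*) and (*b*) therefore follow once we show that, for every closed ball $B\subset\Omega$ of positive radius about $x_0$, the map $F_p$ has a zero in $B$ for all $p$ near $p_0$.

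Put $m=\inf\{\|F_0(x)\|:x\in\overline X_1\setminus B\}$. Then $m>0$, because $F_0$ has no zero on the compact set $\overline X_1\setminus\operatorname{int}B$. The inequality $\|F_p(x)-F_0(x)\|<m$ defines an open subset of $P\times B$ containing $\{p_0\}\times B$. As $B$ is compact, all $p$ near $p_0$ satisfy

$$\|F_p(x)-F_0(x)\|<m\qquad\text{for all }x\in B. \tag{4}$$

For such a $p$, define a continuous map on $\overline X_1$ by

$$G=F_0+(F_p-F_0)\circ\Pi_B. \tag{5}$$

On $B$ we have $G=F_p$. By (4), $\|G-F_0\|<m$ throughout $\overline X_1$, so $G$ has no zero outside $B$.

Suppose that $F_p$ has no zero in $B$. Then $G$ has none on the compact set $\overline X_1$. By the Weierstrass theorem we can approximate $G$ there by a polynomial map $\psi$ so closely that $\psi$ also has no zero and

$$\|\psi-F_0\|<m\le\operatorname{dist}(0,F_0(\partial X_1))\qquad\text{on }\overline X_1.$$

The last inequality holds because $\partial X_1\subset\overline X_1\setminus B$. With this $\psi$, the sum (2) defining $\deg(F_0,X_1,0)$ is empty, contrary to (*ii*). □

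The other two stability theorems of [7] can be reduced to Theorem 2.1 without returning to its proof. In the first, the resolvent is localized around $x_0$ itself.

**Theorem 2.2** ([7], Theorem 2.2) *Let $M_0$, $\Lambda_0$, $X_0$ and $f$ be as in Theorem 2.1. Suppose that:*

(*i*) *condition* (*i*) *of Theorem 2.1 holds with $Z_0$ an open neighborhood of $x_0$ instead of $x_0-f(\mu_0,x_0)$;*

(*ii*) *there are $\rho_0>0$ and a bounded open neighborhood $X_1\subset X_0$ of $x_0$ such that, for each $\rho\in(0,\rho_0]$, the map*

$$x\mapsto x-\pi(\lambda_0,x-\rho f(\mu_0,x))$$

*has $x_0$ as its only zero in $\overline X_1$ and has nonzero degree at $0$ on $X_1$.*

*Then the conclusions of Theorem 2.1 hold.*

*Proof* Take $\rho\in(0,\rho_0]$ so small that $x_0-\rho f(\mu_0,x_0)\in Z_0$. Normal cones are invariant under multiplication by positive numbers, so replacing $f$ by $\rho f$ does not change $S$. Now apply Theorem 2.1 to $\rho f$. □

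In the second variant the sets are convex, and the assumption on the resolvent is replaced by one on $K$. For $\Lambda\subset R^k$, a closed-valued multifunction $K$ is *pseudo-Lipschitz* at $(\lambda_0,x_0)$ if there are $\ell>0$ and neighborhoods $V$ of $\lambda_0$ and $W$ of $x_0$ such that

$$\operatorname{dist}(y,K(\lambda'))\le\ell\|\lambda-\lambda'\|\qquad\text{for all }\lambda,\lambda'\in V,\ y\in K(\lambda)\cap W.$$

**Theorem 2.3** ([7], Theorem 2.4) *Let $M_0$, $\Lambda_0$, $X_0$ and $f$ be as in Theorem 2.1, with $\Lambda\subset R^k$ and $X_0$ closed and convex. Suppose that:*

(*i*) *$K$ has closed convex values on $\Lambda_0$ and is pseudo-Lipschitz at $(\lambda_0,x_0)$;*

(*ii*) *condition* (*ii*) *of Theorem 2.2 holds with $\Pi_{K(\lambda_0)\cap X_0}$ in place of $\pi(\lambda_0,\cdot)$.*

*Then the conclusions of Theorem 2.1 hold.*

*Proof* Put $L(\lambda)=K(\lambda)\cap X_0$. The normal cones to $L(\lambda)$ and $K(\lambda)$ agree at interior points of $X_0$, hence on $X_1$, so it suffices to apply Theorem 2.2 to $L$. We must check that $\pi(\lambda,z)=\Pi_{L(\lambda)}(z)$ is defined and continuous near $(\lambda_0,x_0)$. In [7] this is drawn from Yen's Hölder estimate [12, Lemma 1.1]. Since only continuity is needed, we verify it directly.

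Choose $\delta>0$ so that the closed ball of radius $4\delta$ about $x_0$ lies in $W\cap X_0$. Shrink $\Lambda_0$ so that $\Lambda_0\subset V$ and $\ell\operatorname{diam}\Lambda_0\le\delta$. For $\lambda,\lambda'\in\Lambda_0$ we then have

$$\operatorname{dist}(y,L(\lambda'))\le\ell\|\lambda-\lambda'\|\qquad\text{if }y\in L(\lambda),\ \|y-x_0\|\le3\delta, \tag{6}$$

because the point of $K(\lambda')$ nearest to $y$ lies in $X_0$. Since $x_0\in L(\lambda_0)$, every $L(\lambda)$ has a point within $\delta$ of $x_0$. Let $Z_0$ be the open ball of radius $\delta$ about $x_0$. On $\Lambda_0\times Z_0$ the point $\pi(\lambda,z)$ is therefore defined, and it lies within $2\delta$ of $z$ and within $3\delta$ of $x_0$.

Let $(\lambda_j,z_j)\to(\lambda,z)$ in $\Lambda_0\times Z_0$, and put $y_j=\pi(\lambda_j,z_j)$ and $y=\pi(\lambda,z)$. Applying (6) to $y_j$ and to $y$ gives

$$\operatorname{dist}(y_j,L(\lambda))\le\ell\|\lambda_j-\lambda\|,\qquad \|y_j-z_j\|\le\|y-z_j\|+\ell\|\lambda_j-\lambda\|.$$

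Every cluster point of the bounded sequence $(y_j)$ is thus a point of $L(\lambda)$ nearest to $z$, and so equals $y$. Hence $y_j\to y$. □

The proof of Theorem 2.1 shows that, for $p\in P$, inequality (4) is an explicit test for the presence of a solution in $B$. The following example applies it to a degenerate problem.

*Example 2.1* Let $M=\Lambda=R$, $n=1$, $\mu_0=\lambda_0=x_0=0$, and

$$f(\mu,x)=x^2-\mu,\qquad K(\lambda)=[\lambda,\infty).$$

Condition (*i*) of Theorem 2.1 holds globally with $\pi(\lambda,z)=\max\{\lambda,z\}$, and

$$F_p(x)=\min\{x-\lambda,\ x^2-\mu\}.$$

Take $X_1=\Omega=(-1,1)$ and $P=R^2$. The map $F_0(x)=\min\{x,x^2\}$ vanishes only at $0$, satisfies $F_0(\pm1)=\pm1$, and differs from the identity by at most $1/4$ on $[-1,1]$. Definition 1.1 with $\psi(x)=x$ gives $\deg(F_0,X_1,0)=1$.

For $B=[-r,r]$ with $0<r<1$ we have $m=r^2$, while $|F_p-F_0|\le\max\{|\mu|,|\lambda|\}$ everywhere. The test (4) therefore yields

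$$\operatorname{dist}(0,S(\mu,\lambda))\le\sqrt{\max\{|\mu|,|\lambda|\}}\qquad\text{whenever }|\mu|,|\lambda|<1.$$

The bound is attained for $\lambda=0$ and $0<\mu<1$, where $S(\mu,0)=\{\sqrt\mu\}$. □

## References

1. Dafermos, S.: Sensitivity analysis in variational inequalities. Math. Oper. Res. **13**, 421–434 (1988)
2. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
3. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
4. Franek, P., Krčál, M.: Persistence of zero sets. arXiv:1507.04310 (2015)
5. Furi, M., Martelli, M., Vignoli, A.: On the solvability of nonlinear operator equations in normed spaces. Ann. Mat. Pura Appl. **124**, 321–343 (1980)
6. Gowda, M.S., Pang, J.-S.: Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory. Math. Oper. Res. **19**, 831–879 (1994)
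7. Kien, B.T., Wong, M.-M.: On the solution stability of variational inequalities. J. Glob. Optim. **39**, 101–111 (2007)
8. Kien, B.T., Wong, M.-M., Wong, N.-C., Yao, J.-C.: Degree theory for generalized variational inequalities and applications. Eur. J. Oper. Res. **192**, 730–736 (2009)
9. Lloyd, N.G.: Degree Theory. Cambridge University Press, Cambridge (1978)
10. Pang, J.-S.: A degree-theoretic approach to parametric nonsmooth equations with multivalued perturbed solution sets. Math. Program. **62**, 359–383 (1993)
11. Robinson, S.M.: Localized normal maps and the stability of variational conditions. Set-Valued Anal. **12**, 259–274 (2004). Errata: Set-Valued Anal. **14**, 207 (2006)
12. Yen, N.D.: Hölder continuity of solutions to a parametric variational inequality. Appl. Math. Optim. **31**, 245–255 (1995)
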